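\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Stab}{Stab}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\begin{document}
\title{Reduction of Minimum Time Differential Games\\ to Simple Pursuit by Two Pursuers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the problem of combining two explicitly solved pursuit games contains the general minimum time differential game. Two identical pursuers chase a slower evader in a finite dimensional normed space, with simple motions, point capture and no obstacles. Each one-pursuer value is a multiple of the norm. Given a minimum time game in $\R^n$ with Lipschitz dynamics, compact control sets and a closed target, we construct from its data a norm in dimension $O(n^3)$, which may be taken arbitrarily close to the Euclidean norm. On a prescribed bounded set of states and times, the epigraph of the given game's value (for approach to the target with vanishing tolerance) is exactly the preimage, under a cubic map, of a sublevel set of the two-pursuer capture time. The norm is semialgebraic when the data are. The method also yields a rational polyhedral norm for which capture by a given time is undecidable. In contrast, the states at which the two-pursuer value is the lower envelope of the one-pursuer values have a simple description in every norm.
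\end{abstract}

\section{Introduction}

We study zero-sum games in which an $a$-player and a $b$-player steer the system
\[
\dot x(t)=f(x(t),a(t),b(t)),\qquad a(t)\in A,\quad b(t)\in B,
\]
until the state enters a target $\T\subset\R^n$. The pay-off is the entry time $\tau_{\T}$, which the $b$-player minimizes. Our standing hypothesis is
\begin{itemize}
\item[(H):] $A$ and $B$ are nonempty compact subsets of Euclidean spaces, $\T$ is nonempty and closed, and $f$ is continuous, and Lipschitz in $x$ uniformly in $(a,b)$.
\end{itemize}
Isaacs' condition is not assumed. Let $\Phi$ be the set of non-anticipative maps from measurable controls $b(.)$ to measurable controls $a(.)$ \cite{EK72}. The upper value is
\[
u(x)=\sup_{\phi\in\Phi}\ \inf_{b(.)}\ \tau_{\T}(x,\phi(b),b).
\]
Write $u^\delta$ for the upper value when $\T$ is replaced by its closed $\delta$-neighbourhood, and put $u_*=\lim_{\delta\downarrow0}u^\delta$. By dynamic programming, $u_*=u$ whenever $u$ is continuous at the points of $\T$.

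Festa and Vinter \cite{FV14} proposed to solve a game with target $\T=\bigcup_j\T_j$ by solving the games with targets $\T_j$, and gave criteria for the value to be the lower envelope of the resulting values. They also exhibited a game where this fails. It is the case $N=1$ of the following game, played in $\R^N$ with a norm $\|.\|$ and a speed ratio $\alpha\in(0,1)$:
\[
(P)\quad\left\{
\begin{array}{l}
\dot y=a,\quad \dot z_1=b_1,\quad \dot z_2=b_2,\qquad \|a\|\le\alpha,\quad\|b_1\|\le1,\quad\|b_2\|\le1,\\[2pt]
\text{the game ends when } y=z_1 \text{ or } y=z_2 .
\end{array}\right.
\]
Denote the upper value of $(P)$ by $U(y,z_1,z_2)$. The games with one pursuer have values
\[
U_j=(1-\alpha)^{-1}\|y-z_j\|,\qquad j=1,2.
\]
For $N=1$ the failure is easily repaired, since $U$ is obtained from $\min\{U_1,U_2\}$ by inserting one further formula on an explicit region \cite[Section 3.3]{FV14}. In the Euclidean plane, $(P)$ is Isaacs' game of two cutters and a fugitive ship, which also has a geometric solution \cite{I65}. One may therefore hope for a general rule which corrects the lower envelope, at least when there are only two subgames and both are explicit.

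We show that a rule which solved $(P)$ exactly would solve every game satisfying (H). The nonlinear dynamics, the control sets and the target can all be written into the unit ball of the norm. Section 2 states the results. Section 3 shows how two pursuers can be made to obey a nonconvex state constraint, although $(P)$ has no constraints. Section 4 uses such constraints to produce state dependent dynamics.

Simple pursuit by several pursuers is studied in \cite{P76}, \cite{IL81}. Reductions of Euclidean reach-avoid games to small coalitions, and their limits, are given in \cite{Y19}, \cite{ZJ26}. For state independent nonconvex Hamiltonians, \cite{BO91} and \cite{S09} give bounds on the solution and formulae in special cases, and \cite{R20} shows that it need not be generated by global characteristics. Undecidability is known for other formulations of pursuit games \cite{IKP19}, for systems with piecewise constant derivatives \cite{AMP95}, and for switched constant velocities among obstacles \cite{K17}. To our knowledge, no reduction of general games to simple pursuit has been given before. The aim of embedding arbitrary dynamics in one rigid model is that of Tao's work on potential wells \cite{T17}. The idea of checking two agents against each other is familiar from two-prover proof systems \cite{BGKW88}.

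\section{Properties of the Two-Pursuer Value}

We call a set \emph{elementary} in some given sets if it is defined from them by a first order formula, using real constants, $+$, $\times$ and $<$. Functions are identified with their graphs. Polynomial images, finite sums and intersections, closures and convex hulls are elementary operations. By the Tarski--Seidenberg theorem, a set which is elementary in semialgebraic sets is semialgebraic.

\begin{theorem}\label{main}
For each $n$ there is an integer $N=O(n^3)$ with the following property. Take a game in $\R^n$ satisfying (H), a bounded set $\Omega\subset\R^n$ and $T>0$. Take also $\alpha,\varepsilon\in(0,1)$ and any norm $\|.\|_0$ on $\R^N$. Then there are a norm $\|.\|$ on $\R^N$, with
\begin{equation}\label{close}
(1-\varepsilon)\|.\|\le\|.\|_0\le\|.\|,
\end{equation}
and a polynomial map $\Theta:\R^{n+1}\to\R^{3N}$ of degree at most three, such that
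\begin{itemize}
\item[(a):] for all $x\in\Omega$ and $t\in[0,T]$,
\[
u_*(x)\le t\quad\Longleftrightarrow\quad U(\Theta(x,t))\le1\,;
\]
\item[(b):] $\|.\|$ is elementary in $f$, $A$, $B$, $\T$ and $\|.\|_0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{undec}
There is an integer $N$ such that, for each rational $\alpha\in(0,1)$, some norm on $\R^N$, whose unit ball is a rational polytope, has the following properties.
\begin{itemize}
\item[(a):] No algorithm decides, given rational $y,z_1,z_2$, whether $U(y,z_1,z_2)\le1$.
\item[(b):] The set $\{U\le1\}$ meets some line segment in infinitely many components. In particular, $U$ is not semialgebraic.
\end{itemize}
\end{theorem}

\begin{proposition}\label{crit}
Take any norm, and a state with $T:=\min\{U_1,U_2\}>0$. Then $U=T$ at this state if and only if there is a vector $a$, $\|a\|\le\alpha$, such that $\|y+Ta-z_j\|\ge T$ for $j=1,2$.
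\end{proposition}

\noindent{\bf Comments.}

(i): Part (b) of Theorem \ref{main} is essential, since it prevents us from building the unknown function $u_*$ into the norm. Because of (b), the theorem is false if $U$ is replaced by $U_1$, by $\min\{U_1,U_2\}$, or by any other function elementary in the norm. Indeed $\dot x=x$, $\T=[2,\infty)$ has semialgebraic data, but its value $\log(2/x)$ on $[1,2]$ is not semialgebraic.

(ii): The theorem covers pursuit/evasion games with any numbers of pursuers and evaders, subject to (H). Parameters can be treated as constant state components. So one semialgebraic norm serves, for example, for all polynomial dynamics of a given degree with bounded coefficients, cut off outside a ball, when $A$, $B$ and $\T$ are fixed semialgebraic sets.

(iii): By Proposition \ref{crit}, the region where the decomposition of \cite{FV14} is valid for $(P)$ is elementary in the norm. The difficulty lies in the value outside this region.

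(iv): The theorems concern exact solutions in high dimension. They make no assertion about numerical approximation, or about $N=2,3$.

\medskip
We shall twice use the following observation.
\begin{itemize}
\item[(O):] If for every $\delta>0$ the pursuers have a non-anticipative strategy that brings one of them within $\delta$ of the evader by time $T$, then $U\le T$.
\end{itemize}
To see this, apply the strategy to the evader's control delayed by $\delta$, and set to zero on $[0,\delta]$. The delayed strategy can be played step by step against any $\phi$, and it brings a pursuer within $2\delta$ of the evader. This pursuer then runs repeatedly to the evader's last position. Each run multiplies the distance by at most $\alpha$, so capture follows within a further time $2\delta/(1-\alpha)$.

\medskip
\noindent{\bf Proof of Prop. \ref{crit}.} Always $U\le T$. If $a$ exists, then $\|y+ta-z_j\|\ge T-\alpha(T-t)>t$ for $t<T$. So the constant control $a$ shows that $U\ge T$.

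Suppose no such $a$ exists, and that $T=U_1$. We use parallel pursuit, as in \cite{P76}. Put $d_j=(y-z_j)/T$. For $\|a\|\le\alpha$, let $\lambda_j(a)$ be the unique positive root of $\|a+\lambda d_j\|=1$; it is continuous in $a$. Since $\|d_1\|=1-\alpha$, we have $\lambda_1\ge1$. If $\lambda_1(a)=1$, then $\|a+d_2\|<1$ by hypothesis, so $\lambda_2(a)>1$. By compactness there are $k,\delta>0$ with $k\lambda_1+\lambda_2\ge k+1+\delta$ for all $a$. Under the strategy $b_j=a+\lambda_j(a)d_j$ we have $y(t)-z_j(t)=(T-\int_0^t\lambda_j)d_j$. Capture therefore occurs by time $T(k+1)/(k+1+\delta)$, and (O) gives $U<T$. \hfill$\square$

\section{State Constraints Enforced on Two Pursuers}

\subsection{Stable Sets}

A \emph{system} is a uniformly bounded family $(F_\theta)$ of multifunctions from $\R^n$ to $\R^n$, each with closed graph and nonempty convex values. The indices $\theta$ are called \emph{modes}. The Hamiltonian of the system is
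\[
H(x,p)=\sup_\theta\ \min_{v\in F_\theta(x)}p\cdot v .
\]

\begin{definition}
A set $Z\subset[0,T]\times\R^n$ is stable on $[0,T]$ if, for each $(t,x)\in Z$ and each $\theta$, some solution of $\dot x\in F_\theta(x)$ on $[t,T]$ starting from $x$ has its graph in $Z$. For a closed set $S$, we write $\Stab_T(S)$ for the largest subset of $S$ which is stable on $[0,T]$.
\end{definition}

This notion is due to Krasovskii and Subbotin \cite{KS88}. Unions and closures of stable sets are stable, so $\Stab_T(S)$ exists and is closed. To exhibit a stable set, it suffices to give a rule which continues a trajectory from a fixed initial point whenever a mode is announced, through any finite number of changes of mode. The points visited under such a rule form a stable set.

We use three standard facts.
\begin{itemize}
\item[(F1):] A closed set $Z$ is stable if and only if $p_0+H(x,p)\le0$ for all proximal normals $(p_0,p)$ to $Z$ at points $(t,x)$ with $t<T$. This is the viability theorem \cite[Chap.~4]{CLSW98}. Thus systems with the same Hamiltonian have the same closed stable sets.
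\item[(F2):] Let $f$ be bounded and as in (H), and suppose $H(x,p)=\min_b\max_a p\cdot f(x,a,b)$. Then $(0,x)\in\Stab_T(S)$ if and only if, for every $\phi\in\Phi$ and $\delta>0$, some $b(.)$ keeps $(t,x(t))$ within $\delta$ of $S$ on $[0,T]$. This is the leadership kernel theorem of \cite{C96}, applied to $S\cup\{t\ge T\}$.
\item[(F3):] The game $\dot x=a-b$ on $[0,T]$, with compact convex control sets $A,B$ and Lipschitz terminal pay-off $g$, has equal upper and lower values $V(t,x)$ \cite{ES84}. The set $\{V\le0\}$ is the largest stable set of the system $(a-B)_{a\in A}$ whose section at time $T$ lies in $\{g\le0\}$ \cite{KS88}.
\end{itemize}

\subsection{A Game With Tests}

Let $(G_\theta)$ be a bounded family of translates of finitely many nonempty compact convex subsets of $\R^D$. We regard it as a state independent system. Take a nonempty compact convex set $Q\subset\R^D$, vectors $p_i,q_i\in\R^D$ and convex functions $\gamma_i:\R\to\R$. Put
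\begin{equation}\label{M}
M=\{X\in Q\mid p_i\cdot X\le\gamma_i(q_i\cdot X),\ i=1,\ldots,m\},
\end{equation}
\[
\Sigma=\{(\tau,X)\mid 0\le\tau\le2,\ X\in(3-\tau)M\}.
\]
Each inequality in (\ref{M}) removes a convex set from $Q$, so $M$ is not convex in general.

\begin{proposition}\label{tool}
Put $N=2(8D+m+1)$. Take $\alpha,\varepsilon\in(0,1)$ and a norm $\|.\|_0$ on $\R^N$. There are a norm satisfying (\ref{close}) and an affine map $\LL:\R^D\to\R^{3N}$ such that, for $X\in3M$,
\[
(0,X)\in\Stab_2(\Sigma)\ \Longrightarrow\ U(\LL X)\le1\ \Longrightarrow\ (0,X)\in\Stab_1(\Sigma).
\]
The norm is elementary in $(G_\theta)$, $Q$, the $\gamma_i$ and $\|.\|_0$. If there are finitely many modes and all the data are rational and polyhedral, then the unit ball is a rational polytope and $\LL$ is rational.
\end{proposition}

The proof passes through a game of fixed duration. A \emph{split game} has dynamics
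\[
\dot x_j=a_j-b_j\in\R^k\quad(j=1,2),\qquad (a_1,a_2)\in\hat A,\quad b_j\in\hat B_j,\quad t\in[0,3],
\]
with compact convex control sets. Let $g_j$ be the largest coordinate of $x_j(3)$. For $\mu\in[0,1)$, let $V_\mu(x_1,x_2)$ be the value at time $0$ for the pay-off
\begin{equation}\label{pay}
\min\{g_1+\mu g_2,\ g_2+\mu g_1\}.
\end{equation}

\begin{lemma}\label{split}
There are a split game with $k=8D+m+1$, a number $\mu\in(0,1)$ and an affine map $\LL_0$ such that, for $X\in3M$,
\begin{itemize}
\item[(a):] $(0,X)\in\Stab_2(\Sigma)$ implies $V_\mu(\LL_0X)\le0$;
\item[(b):] $V_0(\LL_0X)\le0$ implies $(0,X)\in\Stab_1(\Sigma)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{norm}
Take a split game, a bounded set of initial states $x$, numbers $\mu,\alpha,\varepsilon\in(0,1)$ and a norm $\|.\|_0$ on $\R^{2k}$. There are a norm satisfying (\ref{close}) and an affine map $\LL_1$ such that, for these states,
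\[
V_\mu(x)\le0\ \Longrightarrow\ U(\LL_1x)\le1\ \Longrightarrow\ V_0(x)\le0 .
\]
\end{lemma}

Lemma \ref{norm} is proved in the Appendix. The implications in Proposition \ref{tool} follow with $\LL=\LL_1\LL_0$. Its last two assertions are read off from formulae (\ref{Ahat}) and (\ref{ball}) below. In the rational polyhedral case, all auxiliary constants and coordinates can be chosen rational.

\medskip
\noindent{\bf Proof of Lemma \ref{split}.} Each pursuer keeps a copy of $X$. The evader may let the copies move, or may freeze them and test them against each other. She wins if both pursuers fail a test at time $3$.

\smallskip
\emph{Step 1: the tests.} Choose $r$ greater than $|X|_\infty$ and all $|q_i\cdot X|$, for $X\in Q$. We may add a multiple of $q_i$ to $p_i$, and the same multiple of the identity to $\gamma_i$, without changing $M$. So we may assume that all the $\gamma_i$ have slopes in $[1,C_0]$ on $[-r,r]$, for some $C_0\ge2$.

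The state of pursuer $j$ is $\zeta_j=(\tau_j,X_j,P_j,\iota_j,w_j)$. Here $\tau_j,\iota_j\in\R$, $X_j,P_j\in\R^D$, and $w_j$ has one component for each test. Write $Y_j=(X_j,P_j)$. Initially $\zeta_1=\zeta_2=(0,X,0,0,0)$. A test $i$ consists of two functions $h_i^1(\zeta_1)$, $h_i^2(\zeta_2)$ and a compact convex set $C_i\subset\R^2$:
\[
\begin{array}{llll}
 & h^1 & h^2 & C\\[2pt]
\text{(T1)}\quad & p\cdot Y_1 & -q\cdot Y_2 & \co\{(\gamma(c),-c)\mid |c|\le r\}\\
\text{(T2)} & |P_1|_\infty & |P_2|_\infty & \{(0,0)\}\\
\text{(T3)} & |X_1-P_1|_\infty\quad & |X_2-P_2|_\infty & \{(0,0)\}\\
\text{(T4)} & \tau_1-1 & \iota_2/2-(\tau_2-1)\quad & \{(0,0)\}.
\end{array}
\]
There is a test of type (T1) for each of the $m$ triples $(p_i,q_i,\gamma_i)$, acting on the $X$-part of $Y$. There are $4D$ further tests of this type, in which $p=q$ is plus or minus a coordinate vector of $Y$ and $\gamma(c)=c$. Define
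\[
g_1=\max_i\,(h^1_i-w_{1,i}),\qquad g_2=\max_i\,(h^2_i-w_{2,i}-\kappa_i\iota_2),
\]
where $\kappa_i=0$ for (T4), and $\kappa_i=\kappa$, a positive constant fixed later, for the other tests. Each $g_j$ is the maximum of $k=8D+m+1$ affine functions of $\zeta_j$.

Let $\rho_0\ge r$ bound the absolute values of the coordinates of all points of the $C_i$. Let it also bound all $|h_i^j|$ on states with $\tau_j\in[0,2]$, $\iota_j\in[0,1]$, $|Y_j|_\infty\le3r$. Put $\rho=16\rho_0$, and let $r_1$ bound $|.|_\infty$ on the $G_\theta$. There are two kinds of mode. In each, the two pursuers choose their velocities independently.
\begin{itemize}
\item \emph{Play $\theta$}: $\ \dot\tau_j=1$, $\ \dot X_j\in G_\theta$, $\ |\dot P_j|_\infty\le3(r+r_1)$, $\ \dot\iota_j\in[0,1]$, $\ \dot w_j=0$.
\item \emph{Test $i$ with $(c_1,c_2)\in C_i$}: $\ \tau_j$, $X_j$, $\iota_j$ are constant, $\dot w_{j,i}=c_j$, and $\dot w_{j,l}=\rho$ for $l\ne i$. Also $\dot P_j\in Q$ for the test (T3), and $\dot P_j=0$ for the others.
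\end{itemize}

\emph{Step 2: these modes describe a split game.} In each mode $\nu$ the velocity set is a product $F^1_\nu\times F^2_\nu$. The factors form a bounded family of translates of finitely many compact convex sets. Let $\Gamma$ be the sum of these finitely many sets. Then $\Gamma=F^j_\nu+E^j_\nu$, where $E^j_\nu$ is a translate of the sum of the remaining ones. Put
\begin{equation}\label{Ahat}
\hat B_1=\hat B_2=-\Gamma,\qquad \hat A=\overline{\co}\ \bigcup_\nu\,(-E^1_\nu)\times(-E^2_\nu).
\end{equation}
The test velocities are affine in $(c_1,c_2)$, so in the polyhedral case only finitely many $\nu$ are needed here. For any covectors $\pi_1,\pi_2$,
\[
\sup_\nu\sum_{j}\min_{v\in F^j_\nu}\pi_j\cdot v
=\sum_j\min_{v\in\Gamma}\pi_j\cdot v+\max_{a\in\hat A}\sum_j\pi_j\cdot a_j .
\]
So our system has the same Hamiltonian as the game $\dot\zeta_j=a_j-b_j$. By (F1) and (F3), this game, with pay-off (\ref{pay}), has nonpositive value if and only if the initial point lies in a set which is stable for our modes on $[0,3]$ and on whose final section (\ref{pay}) is nonpositive.

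Now replace $\zeta_j$ by the vector $x_j$ of the $k$ affine functions defining $g_j$, and replace the control sets by their linear images. Controls can be lifted back by measurable selection, so the values do not change. This defines the split game and $\LL_0$.

\smallskip
\emph{Step 3: proof of (a).} We give a rule for the pursuers. They have a common clock $\tau=\tau_1=\tau_2$, and they always keep $\iota_j=(\tau-1)^+$. As long as $\tau\le2$, they keep $Y_1=Y_2=Y=(X,P)$, with
\[
(\tau,X)\in\Stab_2(\Sigma),\qquad P=\frac{\beta X}{3-\tau},
\]
where $\beta$ is the time spent so far in (T3). The first condition can be maintained by stability. The second requires $\dot P=X/(3-\tau)\in Q$ in (T3), $\dot P=0$ in the other tests, and $|\dot P|_\infty\le3(r+r_1)$ in play, so it too can be maintained. Once $\tau>2$, the components $X_j,P_j$ move in any admissible way. We must show that (\ref{pay}) is nonpositive at time $3$.

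At that time, the total time spent in tests is $\sigma=3-\tau$. If $\sigma_i$ is the time spent in test $i$, convexity of $C_i$ gives a point $c^i\in C_i$ with
\[
w_{j,i}=\sigma_ic^i_j+\rho(\sigma-\sigma_i)\ \ge\ \sigma c^i_j .
\]

Suppose first that $\tau>2$, so that $\iota_2>1$. All states are bounded independently of $\kappa$. The (T4) term of $g_2$ is at most $-(\tau-1)/2<-1/2$. Fix $\kappa$ so large that the other terms are also at most $-1/2$. Since $g_1$ is bounded, we can fix $\mu\in(0,1/C_0]$ such that $g_2+\mu g_1\le0$ in this case.

Suppose next that $\tau\le2$. Then $1\le\sigma\le3$ and $X/\sigma\in M$. If $\sigma_i\le\sigma/2$, the $i$th term of each $g_j$ is at most $\rho_0+3\rho_0-\rho/2=-4\rho_0$. At most one test has $\sigma_i>\sigma/2$. The terms for (T2) and (T3) are always nonpositive, because $|P|_\infty\le r\beta$ and $|X-P|_\infty\le r(\sigma-\beta)$. So $g_1,g_2\le0$, unless a test $i$ of type (T1) or (T4) has $\sigma_i>\sigma/2$.

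In that event put $e_j=h^j_i-\sigma c^i_j$. Since $e_j\ge-4\rho_0$, we have $g_j\le e_j$. It remains to check that
\begin{equation}\label{bal}
e_1+\mu e_2\le0\quad\text{or}\quad e_2+\mu e_1\le0 .
\end{equation}
For (T4), $(e_1,e_2)$ equals $(\tau-1,1-\tau)$ if $\tau\le1$, and $(\tau-1,-(\tau-1)/2)$ otherwise. As $\mu\le1/2$, (\ref{bal}) holds. For (T1), put $c=-c^i_2$ and $s=q\cdot Y/\sigma$; both lie in $[-r,r]$. We have $c^i_1\ge\gamma(c)$ by Jensen's inequality, and $p\cdot Y\le\sigma\gamma(s)$. Hence
\[
e_1\le\sigma(\gamma(s)-\gamma(c)),\qquad e_2=\sigma(c-s).
\]
If $e_2\ge0$, then $e_1\le-e_2$. If $e_2<0$, then $e_1\le C_0|e_2|$. Again (\ref{bal}) holds, and (a) is proved.

\smallskip
\emph{Step 4: proof of (b).} Let $W$ be a stable set containing the initial point, with $\min\{g_1,g_2\}\le0$ on its final section. Let $W_0$ consist of the points $(t,\zeta_1,\zeta_2)$ of $W$ with
\[
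t\le2,\qquad\tau_1=\tau_2=t,\qquad w_1=w_2=0,\qquad\iota_2\ge0 .
\]
Trajectories of play modes in $W$ which start in $W_0$ remain there until time $2$. Take a point of $W_0$, put $s=3-t$, and follow a single test mode within $W$ until time $3$. At that time,
\begin{equation}\label{pass}
h^1_i\le sc_1\quad\text{or}\quad h^2_i\le sc_2+\kappa_i\iota_2 .
\end{equation}
For (T4), this shows that $\iota_2\le2(t-1)$ at points of $W_0$ with $t>1$. From a point of $W_0$ with $t\le1$ we can play until time $1+\delta$, for any small $\delta>0$, and $\iota_2$ does not decrease. Hence $\iota_2=0$ at all points of $W_0$ with $t\le1$. Fix such a point.

By (\ref{pass}) for the $4D$ coordinate tests, no number in $[-sr,sr]$ lies strictly between corresponding coordinates of $Y_1$ and $Y_2$. So these coordinates are equal whenever one of them has modulus less than $sr$. Test (T2) gives $P_j=0$ for one $j$, and therefore for both. Test (T3) then gives $X_j\in sQ$ for one $j$, and therefore $X_1=X_2\in sQ$. The remaining tests give, for all $|c|\le r$,
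\[
p_i\cdot X_1\le s\gamma_i(c)\quad\text{or}\quad q_i\cdot X_1\ge sc .
\]
Letting $c\downarrow q_i\cdot X_1/s$, we obtain $X_1\in sM$.

Thus the pairs $(t,X_1)$ arising from points of $W_0$ with $t\le1$ lie in $\Sigma$. They form a set which is stable for $(G_\theta)$ on $[0,1]$ and contains $(0,X)$. This proves (b). \hfill$\square$

\section{Simulation of Other Games}

Take a system $(F_\theta)$ and a nonempty compact set $S$ of points $\xi=(\xi_0,x)$ with $0\le\xi_0\le2$. A \emph{lift} consists of a continuous map $\Psi:S\to\R^D$ of the form $\Psi(\xi)=(1,\xi,\ldots)$, and a family $(G_\theta)$ as in Section 3.2, such that
\begin{itemize}
\item[(L1):] the set $M=\{\Psi(\xi)/(3-\xi_0)\mid\xi\in S\}$ has the form (\ref{M}), with $Q=\co M$;
\item[(L2):] the first coordinate vanishes on every $G_\theta$, and a curve $\xi(t)=(t,x(t))$ in $S$ solves $\dot x\in F_\theta(x)$ if and only if $X(t)=\Psi(\xi(t))$ solves $\dot X\in G_\theta$.
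\end{itemize}
The points $(\tau,X)$ of $\Sigma$ at which $X$ has first coordinate $1$ are exactly the points $(\xi_0,\Psi(\xi))$, $\xi\in S$. By (L2), this part of a stable subset of $\Sigma$ is itself stable, and corresponds to a stable subset of $S$; the converse also holds. Proposition \ref{tool} therefore gives, for $\xi\in S$ with $\xi_0=0$,
\begin{equation}\label{sand}
\xi\in\Stab_2(S)\ \Longrightarrow\ U(\LL\Psi(\xi))\le1\ \Longrightarrow\ \xi\in\Stab_1(S).
\end{equation}

\subsection{A General Minimum Time Game}

The next lemma removes the dependence of the dynamics on the state. Its point is that, after a cubic change of variables, a velocity determines the state at which it is used.

\begin{lemma}\label{cubic}
Let $S\subset\R^d$. Suppose that $\theta$ ranges over a compact subset of $\R^l$, and that $(\theta,x)\mapsto F_\theta(x)$ has closed graph. Then there is a lift, elementary in $S$ and this graph, in which $\Psi$ is a polynomial map of degree three, $m=d$ and $D=\binom{d+3}{3}+l+1$.
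\end{lemma}

\noindent{\bf Proof.} Let $\Psi_0(\xi)$ list all monomials in $\xi$ of degree at most three, and let $\Psi=(\Psi_0,0)$, with $l+1$ zeros appended. Every polynomial of degree at most three is a linear functional of $\Psi_0$.

A point of $Q$ has the form $\int\Psi(\eta)/(3-\eta_0)\,d\pi(\eta)$, for a probability measure $\pi$ on $S$. At this point, the functionals associated with $(3-\eta_0)\eta_i^2$ and $(3-\eta_0)\eta_i$ take the values $\int\eta_i^2\,d\pi$ and $\int\eta_i\,d\pi$. The $d$ inequalities
\[
\int\eta_i^2\,d\pi\le\Big(\int\eta_i\,d\pi\Big)^2
\]
have the form required in (\ref{M}), and they hold precisely when $\pi$ is a point mass. This proves (L1).

Write $\Psi_0'$ for the Jacobian of $\Psi_0$, and define
\[
G=\co\big\{\big(\Psi_0'(\eta)(1,v),\ \theta',\ |\theta'|^2\big)\ \big|\ \eta=(\eta_0,x)\in S,\ \theta'\text{ a mode},\ v\in F_{\theta'}(x)\big\},
\]
\[
G_\theta=G-(0,\theta,|\theta|^2).
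\]
The set $G$ is compact, and its first coordinate vanishes. Solutions of $\dot x\in F_\theta(x)$ in $S$ are mapped to solutions of $\dot X\in G_\theta$, by the chain rule.

Conversely, suppose that $X=\Psi(\xi)$ solves $\dot X\in G_\theta$. Then $\xi(.)$ is Lipschitz. At almost every time, $(\Psi_0'(\xi)\dot\xi,\theta,|\theta|^2)$ is a finite convex combination, with positive weights, of the vectors generating $G$. By strict convexity of $|.|^2$, all of these have $\theta'=\theta$. Let $C$ bound the velocities of the system, and take $0<c<C^{-2}$. Write $\eta-\xi=(s,h)$, and consider the cubic polynomial
\[
\varphi(\eta)=s^3/3+c\,s|h|^2 .
\]
We have $\nabla\varphi(\xi)=0$. For $\eta\ne\xi$ and $|v|\le C$, on the other hand,
\[
\nabla\varphi(\eta)\cdot(1,v)=s^2+c|h|^2+2cs\,h\cdot v>0 .
\]
Applying the functional associated with $\varphi$ to the convex combination, we find that all the generating vectors have $\eta=\xi$. The monomials of degree one, and convexity of $F_\theta(x)$, now give $\dot x\in F_\theta(x)$. This proves (L2). \hfill$\square$

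\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Rescale time so that $T\le1/2$. Let $\Omega'$ be a closed ball containing all trajectories from $\Omega$ up to time $2$. Composing $f$ with the projection onto $\Omega'$ does not alter these trajectories. So we may assume $|f|\le C$, with $C\ge1$.

We write $\tau$ for time and add two state components. One is the constant $t$. The other is $w$, with $\dot w\in[0,1]$ chosen by the $b$-player. Let $H$ be the min-max Hamiltonian of the enlarged game, as in (F2), and write $\bar x=(x,w,t)$. Following Krasovskii's unification construction, define for unit vectors $\theta\in\R^{n+2}$
\[
F_\theta(\bar x)=\{v\mid |v|\le C+1,\ \theta\cdot v\ge H(\bar x,\theta)\}.
\]
This system has Hamiltonian $H$. Indeed, the choice $\theta=p/|p|$ gives one inequality. For the other, given $p$ and $\theta$, take a control of the $b$-player which is optimal for $p$, and the reply which is optimal for $\theta$. The resulting velocity $v$ lies in $F_\theta(\bar x)$ and satisfies $p\cdot v\le H(\bar x,p)$.

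Let $S$ be the compact set of $(\tau,x,w,t)\in[0,2]\times\Omega'\times[0,3]\times[0,T]$ such that
\[
w\ge\tau-t,\qquad\text{and either}\quad w=0\quad\text{or}\quad\dist(x,\T)\le Cw .
\]
Apply Lemma \ref{cubic}, with $d=n+3$ and $l=n+2$, and then Proposition \ref{tool}. We obtain $N=O(n^3)$, a norm satisfying (\ref{close}) and (b), and the map
\[
\Theta(x,t)=\LL\Psi(0,x,0,t).
\]
Fix $x\in\Omega$ and $t\in[0,T]$, and put $\xi=(0,x,0,t)\in S$. By (\ref{sand}), part (a) follows from the two implications below.

\emph{If $u_*(x)\le t$, then $\xi\in\Stab_2(S)$.} Take a strategy $\phi$ for the enlarged game and a small $\delta>0$. Keeping $w=0$, the $b$-player has a control which comes within $\delta$ of $\T$ at some time $s\le t+\delta$. Let him set $\dot w=1$ after time $s$. Since $\phi$ is non-anticipative, the trajectory up to $s$ is unchanged. For $\tau\le s$ we have $(\min\{\tau,t\},x(\tau),0,t)\in S$. For $s\le\tau\le2$ we have $(\tau,x(\tau),w(\tau)+\delta,t)\in S$. So the graph stays within $\delta$ of $S$, and (F2) applies.

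\emph{If $\xi\in\Stab_1(S)$, then $u_*(x)\le t$.} Take a strategy $\phi$ for the original game and $\delta\in(0,1/10)$. By (F2), the $b$-player can keep the graph within $\delta$ of $S$ on $[0,1]$. Then $w(\tau)\ge\tau-t-3\delta$, so $w(s)=2\delta$ for some $s\le t+5\delta$. At time $s$, the nearby point of $S$ has $w$-component in $[\delta,3\delta]$. It follows that $\dist(x(s),\T)\le(3C+1)\delta$. Hence $u^{(3C+1)\delta}(x)\le t+5\delta$, and we let $\delta\downarrow0$. \hfill$\square$

\subsection{A Polyhedral Game With Undecidable Value}

\begin{lemma}\label{poly}
Suppose that $S$ is a finite union of rational polytopes, and that the system consists of finitely many constant rational polytopes $F_\theta$. Then there is a lift with rational polyhedral data, in which $\Psi$ is rational and piecewise affine.
\end{lemma}

\noindent{\bf Proof.} Write $S=\{\chi\le0\}$, where $\chi$ is a minimum of maxima of rational affine functions. Using $\max\{s,s'\}=s+(s'-s)^+$ repeatedly, we find rational linear forms $\ell_i,\ell$ and functions
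\[
\chi_i(\xi)=\big(\ell_i(1,\xi,\chi_1,\ldots,\chi_{i-1})\big)^+,\qquad i=1,\ldots,m,
\]
such that $\chi=\ell(\Psi)$, where $\Psi=(1,\xi,\chi_1,\ldots,\chi_m)$. The set $Q$ is a rational polytope. Write its points as $X=(X^0,X^\xi,X^1,\ldots,X^m)$. By convexity, they satisfy
\[
X^0>0,\qquad 3X^0-X^\xi_0=1,\qquad\ell(X)\le0,\qquad X^i\ge(\ell_i(X))^+ .
\]
So the further inequalities $X^i\le(\ell_i(X))^+$ cut out exactly $M$, which gives (L1). For (L2), take $G_\theta=\{0\}\times\{1\}\times F_\theta\times[-C,C]^m$ with $C$ large. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{undec}.} Fix a deterministic two-counter machine for which halting from a given configuration is undecidable \cite{M67}. Add a subroutine which halts if and only if the first counter is even. Label the instructions by rational numbers in $[0,1]$. We use a standard type of affine encoding (cf.\ \cite{KCG94}): instruction $\lambda$ with counters $n_1,n_2$ is represented by $c=(\lambda,2^{-n_1},2^{-n_2})$. An increment halves a coordinate. A zero test distinguishes $\{1\}$ from $[0,1/2]$, and a decrement doubles a coordinate in $[0,1/2]$. So one step of the machine is a partial map $\vartheta$ of $[0,1]^3$ into itself. Its domain is a finite disjoint union of closed rational boxes, on each of which it is rational affine. It is undefined at halting configurations.

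Let $E\subset\R^4\times\R^4$ consist of the pairs
\[
\big(s(1,c),\ \tfrac s2(1,\vartheta(c))\big),\qquad 0\le s\le1,\quad c\in\operatorname{dom}\vartheta,
\]
and the same pairs in reverse order. It is a finite union of rational polytopes. We view it as the edge set of a graph on the points $s(1,c)$, $s>0$. Suppose the machine halts from $c$ after $h$ steps. Each vertex has at most one successor, so all forward orbits in the component of $(1,c)$ end at the same vertex. Hence every vertex of that component has first coordinate at least $2^{-h}$.

The state consists of two registers $p,q\in[0,1]^4$, with first coordinates $p_0,q_0$, a flag $\omega\in[-1,1]$, and two timers $\beta_p,\beta_q\in[0,1]$. Within this box define
\begin{align*}
S_0&=\{(p,q)\in E,\ -q_0\le\omega\le p_0,\ \beta_p=\beta_q=0\},\\
S_p&=\{\omega=-q_0,\ \beta_q=0\},\qquad S_q=\{\omega=p_0,\ \beta_p=0\},\\
S_*&=(S_p\cap\{\beta_p\ge q_0\})\cup(S_q\cap\{\beta_q\ge p_0\}),
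\end{align*}
and put
\[
S=\big([0,\tfrac12]\times(S_0\cup S_p\cup S_q)\big)\cup\big([0,2]\times S_*\big).
\]
There are two modes, and in both every coordinate has speed at most $16$. The mode \emph{hold $p$} also requires $\dot p=0$ and $\dot\beta_q\le0$. The mode \emph{hold $q$} also requires $\dot q=0$ and $\dot\beta_p\le0$.

For a configuration $c\in\operatorname{dom}\vartheta$, let $v^i=2^{-i}(1,\vartheta^i(c))$, as long as this is defined. Let $\xi(c)\in S$ be the point at time $0$ with $p=v^0$, $q=v^1$, $\omega=1$ and $\beta_p=\beta_q=0$.

\emph{If the machine does not halt from $c$, then $\xi(c)\in\Stab_2(S)$.} We give a rule, in which all moves are made at full speed. Suppose the state is in $S_0$, with $p=v^i$, $q=v^{i+1}$ and $\omega=p_0$. First move $\omega$ to $-q_0$. Next move $p$ along a segment to $v^{i+2}$, during the times when the mode is hold $q$. While this move is unfinished and the mode is hold $p$, raise $\beta_p$ instead. If $\beta_p$ reaches $q_0$, the state is in $S_*$, and it stops there for good. Otherwise, once $p=v^{i+2}$, lower $\beta_p$ to zero.

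This stage takes time at most $\frac1{16}(\frac32+1+\frac12+\frac12)2^{-i}$. It ends in the symmetric situation, with $p$ and $q$ exchanged, $\omega$ reversed and $i$ increased by one. If all stages are completed, the state reaches $0\in S_*$ by time $7/16$ and stops there. In every case the graph stays in $S$.

\emph{If the machine halts from $c$ after $h$ steps, then $\xi(c)\notin\Stab_1(S)$.} Suppose otherwise. Consider a point of $\Stab_1(S)$ whose state is in $S_0$, with $\omega=p_0$ and $p$ in the component of $v^0$. The point $\xi(c)$ is of this kind. Follow the mode hold $p$ within $\Stab_1(S)$ until time $1$. Then $p$ is constant and $\beta_q=0<p_0$. The final state is in $S_*$, so it is in $S_p$.

The initial state is not in $S_p$. At the first time the trajectory meets $S_p$, it therefore also lies in the closed set $S_0\cup S_q$. It is not in $S_q$, since $\omega=-q_0\le0<p_0$. So it is in $S_0$, with $\omega=-q_0$ and with $q$ adjacent to $p$ in the graph. The elapsed time is at least $p_0/16\ge2^{-h}/16$. We can now argue symmetrically with the mode hold $q$, and continue indefinitely. This is impossible in bounded time.

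By Lemma \ref{poly} and (\ref{sand}), with $\|.\|_0=|.|_\infty$, there is a rational polyhedral norm for which
\[
U(\LL\Psi(\xi(c)))\le1\quad\Longleftrightarrow\quad\text{the machine does not halt from }c .
\]
The point $\LL\Psi(\xi(c))$ is rational and computable from $c$. This proves (a).

For (b), let $\lambda$ be the first instruction of the parity subroutine. The map $s\mapsto\LL\Psi(\xi(\lambda,s,1))$ is affine on some interval $[0,s_0]$. At the points $s=2^{-i}$ of this interval, $U\le1$ holds precisely when $i$ is odd. \hfill$\square$

\section*{Appendix: Proof of Lemma \ref{norm}}

Both pursuers will start far behind the evader, so that the fastest motions use velocities near one point of the unit sphere. We shape the sphere near that point so as to reproduce the split game.

Put $N=2k$. Vectors in $\R^N$ have two blocks of length $k$. Inequalities and positive parts are taken coordinatewise, and $\one$ denotes a vector of ones.

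\smallskip
\emph{The shape of the cap.} Replacing $\hat A$ by $\hat A-c\one$ and $x$ by $x+3c\one$ does not change final states. Taking $c$ large, we may assume that $a_j/\alpha\le b_j$ for all $a\in\hat A$ and $b_j\in\hat B_j$. Let $r>0$ bound $|.|_\infty$ on $\hat A$, on the $\hat B_j$ and on the initial states. Put $L=(r+2r/\mu)/\alpha$, and
\[
K_1=\hat B_1\times\{-L\one\},\qquad K_2=\{-L\one\}\times\hat B_2,\qquad
K=\co\big(\alpha^{-1}\hat A\cup K_1\cup K_2\big)-\R^N_+ .
\]
The three generating sets lie in $[-L,L]^N$. The closed convex set $K$ has two properties.
\begin{itemize}
\item[(K1):] Block $j$ of any point of $K$ is at most some point of $\hat B_j$.
\item[(K2):] Any point of $\alpha K$ is at most some vector
\[
\bar v=a+2r\lambda_1(\one,-\one/\mu)+2r\lambda_2(-\one/\mu,\one),\qquad a\in\hat A,\quad\lambda_j\ge0,\quad\lambda_1+\lambda_2\le1 .
\]
\end{itemize}
Both are checked directly on the generating sets, and both are preserved by convex combinations. Note that $|\bar v|_\infty\le L$.

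\smallskip
\emph{The norm.} Let $\BB_0$ be the unit ball of $\|.\|_0$. Take $e$ with $\|e\|_0=1$. By perturbing a norming functional of $e$, we find a basis of functionals $\pi_1,\ldots,\pi_N$, with $\pi_i(e)=1$ and with dual norms at most $1+\varepsilon/4$. For a large number $\Lambda$, we use from now on the coordinates
\[
v_i=\Lambda\,\pi_i(v)/(1-\varepsilon/4)
\]
in the normed space. The point $\Lambda\one$ is then $(1-\varepsilon/4)e$, which is interior to $\BB_0$. Put $R=6L/(1-\alpha)$. For large $\Lambda$, we have $(1-\alpha)\Lambda\ge2r$ and
\begin{equation}\label{incl}
\Lambda\one+[-R,R]^N\subset\BB':=\BB_0\cap-(\Lambda\one+K),\qquad(1-\varepsilon)\BB_0\subset\Lambda\one+K .
\end{equation}
Indeed, the box has $\|.\|_0$-diameter $O(1/\Lambda)$, the set $K$ contains every vector $v\le-L\one$, and $(1-\varepsilon)(1+\varepsilon/4)<1-\varepsilon/4$. Define
\begin{equation}\label{ball}
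\BB=\BB_0\cap(\Lambda\one+K)\cap-(\Lambda\one+K).
\end{equation}
This is a symmetric convex body between $(1-\varepsilon)\BB_0$ and $\BB_0$. It is therefore the unit ball of a norm satisfying (\ref{close}).

Given $x=(x_1,x_2)$, let $d_j^0$ have block $j$ equal to $x_j$ and its other block equal to $-6L\one$. Start $(P)$ from
\[
y=0,\qquad y-z_j=3(1-\alpha)\Lambda\one+d^0_j .
\]
We prove the two implications with $U\le3$ at this state. Since $U$ is positively homogeneous, dividing the state by $3$ then gives $\LL_1$. All selections below can be made Borel measurable, and they are applied pointwise in time.

\smallskip
\emph{If $V_0(x)>0$, then $U>3$.} In the split game, the evader has a strategy $\phi$ ensuring $g_1,g_2\ge\delta$, for some $\delta>0$. Given the pursuers' velocities in $(P)$, use (K1) to select $b_j(t)\in\hat B_j$ such that block $j$ of $\dot z_j$ is at most $\Lambda\one+b_j$. Let the evader use the velocity $\alpha\Lambda\one+\phi(b_1,b_2)$, which lies in $\alpha\BB$ by (\ref{incl}). Then block $j$ of $y(t)-z_j(t)$ is at least
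\[
x_j(t)+(3-t)(1-\alpha)\Lambda\one .
\]
Each coordinate of this vector is nonincreasing in $t$, and one of them is at least $\delta$ at $t=3$. So both pursuers stay a fixed positive distance from the evader on $[0,3]$. Hence $U>3$.

\smallskip
\emph{If $V_\mu(x)\le0$, then $U\le3$.} Take $\delta>0$. By (F3), the pursuers have a non-anticipative strategy in the split game which makes (\ref{pay}) at most $\delta$. The evader's velocity in $(P)$ has the form $\dot y=\alpha\Lambda\one+v$, with $v\in\alpha K$. Select $\bar v\ge v$, together with $a,\lambda_1,\lambda_2$, as in (K2). Let $(b_1,b_2)$ be the response of the strategy to $a(.)$, and let $\bar b_j$ be the point of $K_j$ whose block $j$ is $b_j$. Define
\[
d_j(t)=d^0_j+\int_0^t(\bar v-\bar b_j),\qquad s_j(t)=\big(-d_j(t)-2L(3-t)\one\big)^+ .
\]
Then $|\dot d_j|_\infty\le2L$, $s_j(0)=0$ and $0\le\dot s_j\le4L\one$. Let pursuer $j$ use the velocity
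\[
\dot z_j=\dot y+(1-\alpha)\Lambda\one-\dot d_j-\dot s_j=\Lambda\one+\bar b_j-(\bar v-v)-\dot s_j .
\]
The second expression shows that $\dot z_j\in\Lambda\one+K$. The first writes $\dot z_j$ as a convex combination, with weights $\alpha$ and $1-\alpha$, of $\dot y/\alpha\in\BB$ and a point of the box in (\ref{incl}). So $\dot z_j\in\BB'$ as well. Thus $\dot z_j\in\BB$, and the strategy is admissible and non-anticipative. It gives
\[
y(3)-z_j(3)=d_j(3)+s_j(3)=d_j(3)^+ .
\]
The block of $d_j(3)$ other than block $j$ is nonpositive. Block $j$ equals $x_j(3)+\eta_j\one$, where
\[
\eta_1=2r(t_1-t_2/\mu),\qquad\eta_2=2r(t_2-t_1/\mu),\qquad t_j=\int_0^3\lambda_j\ge0 .
\]
Since $\mu<1$, we have both $\eta_1+\mu\eta_2\le0$ and $\eta_2+\mu\eta_1\le0$. As (\ref{pay}) is at most $\delta$, it follows that $g_j+\eta_j\le\delta$ for some $j$. For this $j$, all coordinates of $y(3)-z_j(3)$ lie in $[0,\delta]$. Since $\delta$ was arbitrary, (O) gives $U\le3$. \hfill$\square$

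\end{document}
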